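# Memory and Query Limits for Robust Sparse Learning under Infinite Variance Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over $s$-sparse vectors in $\mathbb R^p$, the log-truncated estimator of Xu, Yao, Yao and Zhang has excess risk $(s/n)^{(\beta-1)/\beta}$, up to logarithms, when the data have $\beta$ moments. We determine the memory that this rate requires. For $\beta=2$, one pass with about $p$ bits suffices. For every $\beta\in(1,2)$, passes times memory must be about $sp$, and one pass with that much memory suffices. The lower bound is unconditional and uses clean i.i.d. data at constant confidence. We also show that methods making subquadratically many statistical queries have exact rate $(s^{2/\beta}/n)^{(\beta-1)/\beta}$, up to logarithms. Both lower bounds concern $p$ polynomially larger than $s$.

**Keywords:** infinite variance, excess risk, sparse quantile regression, memory lower bounds, stochastic gradient descent (SGD).

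## 1 Introduction

### 1.1 Backgrounds

The truncation of Catoni (2012) was brought to least absolute deviation regression by Zhang and Zhou (2018) and Chen et al. (2021). Xu et al. (2023) extended it to general losses. Minimizing their truncated risk over $s$-sparse vectors gives excess risk
$$(s/n)^{(\beta-1)/\beta}\tag{1}$$
up to logarithms, even if the inputs have infinite variance.

Their experiments replace the exact minimization by SGD or Adam, and they leave the analysis of such algorithms open. These algorithms keep $O(p)$ numbers between observations. We ask whether any algorithm of that size, with any truncation, penalty or update rule, can achieve (1).

### 1.2 Contributions

Call $m$ the *effective dimension* of the rate $(m/n)^{(\beta-1)/\beta}$, ignoring logarithms.

**A memory threshold at two moments.** For $\beta<2$, the rate (1) requires passes times memory of order $sp$, up to logarithms (Theorem 1). Thus cyclic SGD and Adam need nearly $s$ epochs. A polynomially smaller budget gives a polynomially larger risk.

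**A matching one-pass estimator.** With about $Mp$ bits we obtain effective dimension $s(s/M)^{2/\beta-1}$ (Theorem 2). This gives (1) when $M=s$, and also when $\beta=2$ and $M=1$.

**The exact rate for subquadratic query methods.** The effective dimension $s^{2/\beta}$ obtained at $M=1$ is optimal among algorithms with at most $p^2/s^{14}$ statistical queries, even for noiseless responses (Theorem 3).

### 1.3 Related works

Cherapanamjeri et al. (2022) study dense mean estimation under the directional moment condition used here. The sparse gradient methods of Merad and Gaïffas (2023) and Zhou et al. (2026) assume at least two moments of the inputs.

Steinhardt and Duchi (2015) and Braverman et al. (2016) prove sparse lower bounds for budgets below the size of one observation. Superlinear memory bounds are known for weak correlations (Shamir, 2014; Dagan and Shamir, 2018). The closest recent works are Garg et al. (2026), on multi-pass detection of planted structures, and arXiv:2612.42591, which covers sparse non-Gaussian component analysis. The sparse Gaussian bounds of Garg et al. are below $p$ bits and weaken as $s$ grows. We know of no earlier memory bound caused by infinite variance alone.

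Several ingredients are borrowed:

- Hiding a sparse mean behind rare observations comes from lower bounds for contaminated data (Diakonikolas et al., 2017). Here those observations must themselves obey the moment condition.
- Diakonikolas et al. (2022) observed that coordinatewise clipping can create a sparse direction of large variance.
- Our estimator uses exponentiated gradient (Kivinen and Warmuth, 1997), filtering by regret minimization (Hopkins et al., 2020) and entry sampling (Achlioptas and McSherry, 2007).
- Theorem 3 uses spread set families, as in Alweiss et al. (2021).

### 1.4 Notations and organizations

Let $\Theta$ be the Euclidean unit ball of $\mathbb R^p$ and $\Theta^s$ its $s$-sparse points. Put
$$\gamma=2/\beta-1,\qquad \Lambda=\log(2np),\qquad \theta_S=\mathbf 1_S/\sqrt s\quad(|S|=s).$$
The letter $C$ denotes absolute constants. Section 2 states the results, Section 3 gives examples, and Section 4 lists open questions. All proofs are in the Appendix.

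## 2 Estimation with limited resources and main results

### 2.1 Problem setup

We observe $n$ i.i.d. copies of $(X,Y)$. The risk is $R(\theta)=\mathbb E\,\ell(Y,X^\top\theta)$ and the excess risk is $\mathcal E(\theta)=R(\theta)-\min_{\Theta^s}R$. We assume:

- **(C.1)** $\ell(y,\cdot)$ is convex and 1-Lipschitz, with subgradient $\ell'$, and $\mathbb E|\ell(Y,0)|<\infty$.
- **(C.2)** $\mathbb E|Y|^\beta\le1$ and $\sup_{v\in\Theta}\mathbb E|v^\top X|^\beta\le1$.

The lower bounds use the quantile loss $\rho_\tau(y-x^\top\theta)$, where $\rho_\tau(z)=\tau z+(-z)_+$. For this loss, (C.2) gives the moment hypotheses of Xu et al. (2023). Their covering argument on $\Theta^s$, with mesh $1/(np)$, then yields (1).

A *$K$-pass algorithm with $B$ bits* reads the sample $K$ times in the same order. Its $B$-bit state is updated by an arbitrary function of the state, the current observation, the time and random coins. Its output $\hat\theta\in\Theta$ depends on the final state and the coins. Running time is unrestricted.

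A *statistical query algorithm* submits functions $f(x,y)\in[0,1]$ and outputs $\hat\theta\in\Theta$. The oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017) may return any value within $\max\{1/n,\sqrt{\mathbb Ef(1-\mathbb Ef)/n}\}$ of $\mathbb Ef$.

### 2.2 Gated gradients and our estimator

Fix $M\in[1,s]$ and put
$$D=(s/M)^\gamma,\qquad t=(n/sD)^{1/\beta},\qquad \kappa=tD\sqrt s .$$
Write $[x]$ for $x$ clipped coordinatewise to $[-\kappa,\kappa]$. For a probability vector $\mu$ on $\{1,\dots,p\}\times\{\pm\}$, set $\theta(\mu)_j=\sqrt s(\mu_{j+}-\mu_{j-})$ and $\bar\mu_j=\mu_{j+}+\mu_{j-}$. At step $i$ compute
$$\mu_i=\arg\min_{\theta(\mu)\in\Theta}\Big\{\sum\mu\log\mu+\frac{1}{\kappa\sqrt s}\sum_{l<i}G_l^\top\theta(\mu)\Big\},\qquad\theta_i=\theta(\mu_i),$$
$$G_i=w_i(X_i)\,\ell'(Y_i,X_i^\top\theta_i)\,[X_i].$$
Round $G_i$ toward zero to multiples of $\kappa/n$. The output is $\theta_I$, with $I$ drawn uniformly from $\{1,\dots,n\}$ in advance.

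The *gate* $w_i(x)$ equals one if $q(x)\le t^2$ for every quadratic form $q$ in a list, and zero otherwise. The list contains $\|x\|_2^2/p$, $\sum_j\bar\mu_{ij}x_j^2$, and the forms supplied by one of two rules.

*Coordinate rule ($M=1$).* Let $g(x)=\min\{Dx^2/\kappa^2,|x|/\kappa,1\}$. Add the form $\sum_j\pi_i(j)x_j^2$, where $\pi_i(j)\propto\exp\sum_{l<i}w_l(X_l)g(X_{lj})$. The summands are rounded down to multiples of $1/n$.

*Sketch rule (any $M$).* Let $k_*$ be the largest power of two not exceeding $MD$; note that $MD\le s$.

1. For each accepted $x$, store a sparse vector $\hat x$. Independently for each $j$ with $|x_j|>\kappa/k_*$, put $\hat x_j=[x_j]/p_j$ with probability $p_j=\min\{1,k_*x_j^2/\kappa^2\}$. All other entries are zero. Round to multiples of $\kappa/s$.
2. Put $\kappa'=C_0\Lambda\kappa$ for a large absolute $C_0$. Let $N_i(z)$ count the accepted $l\le i$ with $|z^\top\hat X_l|\ge2\kappa'$.
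3. For $k=1,2,4,\dots,k_*$, let $\pi_i^k(z)\propto2^{N_{i-1}(z)}$ on $\mathcal Z_k=\{z\in\{0,\pm1\}^p:\|z\|_0\le k\}$. Add the form
$$\frac1{2k}\sum_z\pi_i^k(z)q_z(x),\qquad q_z(x)=(z^\top x)^2+\sum_jz_j^2x_j^2.$$

If more than $p(4M+\log n)$ entries are stored, stop and output zero.

### 2.3 Main results

**Theorem 1.** Fix $\beta\in(1,2)$ and $\tau\in(0,1)$. There are $c,s_0>0$ with the following property. Let $s\ge s_0$, $p\ge s^8$ and
$$\Delta:=\frac{sp}{K\max(B,p)}\ge(\log s)^{2800/\gamma}.$$
For every $n$ and every $K$-pass algorithm with $B$ bits, some distribution satisfying (C.2) gives, for the quantile loss,
$$\mathcal E(\hat\theta)\ge c\min\Big\{1,\frac{s\,\Delta^{\gamma^2/2800}}{n}\Big\}^{(\beta-1)/\beta}$$
with probability at least $0.9$. Its risk has an $s$-sparse minimizer over $\Theta$.

**Remark.** In the construction, a fraction $1/u$ of the observations cancels the mean of the bounded entries. A few huge entries in those same observations restore it. Condition (C.2) allows these entries conditional variance $u^{2/\beta}$, and they are rare enough to hide the mean only when $u^{2/\beta}\gg u$. This is where $\beta<2$ enters.

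**Theorem 2.** Let $\beta\in(1,2]$ and assume (C.1) and (C.2). The estimator of Section 2.2 makes one pass, uses $CMp\Lambda^2$ bits, and satisfies
$$\mathbb E\,\mathcal E(\hat\theta)\le C\Lambda^4\Big(\frac{s(s/M)^{\gamma}}{n}\Big)^{(\beta-1)/\beta}.$$

**Remark.** Let $\beta<2$, and let $n\ge s^2$ and $p\ge s^8$ be polynomial in $s$. By Theorems 1 and 2, the one-pass memory needed for (1) is $sp$, with both rate and memory understood up to powers of $\log s$. The coordinate rule costs $O(p)$ operations and one convex program per step. The sketch rule is not computationally efficient.

**Theorem 3.** Fix $\beta\in(1,2)$ and $\tau\in(0,1)$.

(a) There are $c,s_0>0$ such that the following holds for $s\ge s_0$ and $p\ge s^7$. For every algorithm making at most $p^2/s^{14}$ queries, some distribution satisfying (C.2) and some valid $\mathrm{VSTAT}(n)$ oracle give, for the quantile loss,
$$\mathcal E(\hat\theta)\ge c\min\{1,s^{2/\beta}/n\}^{(\beta-1)/\beta}$$
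with probability at least $0.9$. One can take $Y=X^\top\theta_S$ exactly.

(b) Under (C.1) and (C.2), $Cnp\Lambda$ queries suffice for $\mathcal E(\hat\theta)\le C\Lambda^4(s^{2/\beta}/n)^{(\beta-1)/\beta}$.

The two parts match up to logarithms whenever $p\ge Cn\Lambda s^{14}$.

## 3 Examples for Theorems 1–3

**Example 1 (log-truncated elastic net).** Run cyclic SGD or Adam on the log-truncated quantile loss, with polylogarithmic precision and output in $\Theta$. Then $B=p\cdot\mathrm{polylog}(s)$. In the regime of the last remark, no tuning attains (1) in $s^{1-\alpha}$ epochs, for any fixed $\alpha>0$.

**Example 2 (quantile and logistic regression).** Both losses satisfy (C.1). Take $\beta=3/2$. The usual $\ell_1$–$\ell_\infty$ bound for coordinatewise clipping, $\sqrt s(\log p/n)^{(\beta-1)/\beta}$, has effective dimension $s^{3/2}$. The coordinate rule reduces this to $s^{4/3}$, and the sketch rule with $M=s$ reduces it to $s$.

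## 4 Discussion and Future Study

The threshold $sp$ is sharp, but the tradeoff below it is not determined. With one pass and about $Mp$ bits, the exponent of $s/M$ in the effective dimension lies between $\gamma^2/2800$ and $\gamma$. We have not optimized the constant or the condition $p\ge s^8$.

Theorem 1 does not cover reshuffling between epochs. Unlike Theorem 3, it also uses a misspecified linear model. Removing these restrictions remains open.

## Appendix A. Proofs

### A.1 Useful lemmas

**Lemma 4.** Assume (C.2), and let $q(x)=x^\top Ax$ with $A\succeq0$ and $\operatorname{tr}A\le1$. For $y>0$,
$$\mathbb P(q(X)>y^2)\le2y^{-\beta},\qquad\mathbb E\,q(X)1\{q(X)\le y^2\}\le2y^{2-\beta}.$$

*Proof.* For independent $G\sim N(0,A)$, we have $\frac12\mathbb Eq(X)^{\beta/2}\le\mathbb E|G^\top X|^\beta\le\mathbb E\|G\|_2^\beta\le1$. Both claims follow. ∎

**Lemma 5.** Let $U$ be uniform on $\{\pm1\}^m$ and let $U(A)\ge e^{-2L}$. Some coupling of $U(\cdot|A)$ and $U$ has Hamming distance at most $\varrho=2\sqrt{mL}$ with probability at least $1-e^{-L}$.

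*Proof.* By Marton (1996), nonempty sets $E,F$ are at distance at most
$$\sqrt{m/2}\,\big(\sqrt{\log(1/U(E))}+\sqrt{\log(1/U(F))}\big).$$
So if $U(E)\ge e^{-3L}$, the $\varrho$-neighbourhood $E_\varrho$ has measure at least $1-e^{-L}$. Otherwise $U(E|A)\le e^{-L}$. Hence $U(E|A)\le U(E_\varrho)+e^{-L}$ for all $E$. By Strassen (1965), this condition is equivalent to the existence of the coupling. ∎

### A.2 The proof of Theorem 1

We may assume $B\ge p$. Put $u=\Delta^{\gamma/1400}$, so that $\log^2s\le u\le s^{\gamma/1400}$. All estimates are for large $s$, and $o(1)$ is uniform in the other parameters. Set
$$\lambda=u/\sqrt s,\quad H=u^\gamma\sqrt s,\quad d=\lfloor s/u^3\rfloor,\quad r=\lfloor u^{3+\gamma/2}/2\rfloor,\quad N=rd,$$
$$\varepsilon=u^{-16},\quad\delta=u^{-36},\quad k_0=\lceil160/\gamma\rceil,\quad\Gamma=u^{3k_0},\quad\eta=u^{-100}/\Gamma.$$
Then $r\le u^4$, $\lambda H=u^{2/\beta}$, $su^{\gamma/2}/4\le N\le su^{\gamma/2}/2$ and $\eta^{-1}\le u^{583/\gamma}\le\sqrt s$.

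**Step 1: the distributions.** Fix $S$ of size $s$ and draw $T\sim\mathrm{Ber}(1/u)$. Given $T$, draw independent $\xi_j\in\{\pm1\}$ and $\zeta_j\in\{0,1\}$ with means
$$\lambda(1/u-T)1_{j\in S}\qquad\text{and}\qquad H^{-2}+(\lambda T/H)1_{j\in S},$$
respectively. Put $Z_j=\xi_j+H(\zeta_j-H^{-2})$. Then $\mathbb E[Z|T]=\theta_S$ and $\mathrm{Var}(Z_j|T)\le2+Tu^{2/\beta}$. For $v\in\Theta$ this gives
$$\mathbb E|v^\top Z|^\beta\le\mathbb E(3+Tu^{2/\beta})^{\beta/2}\le4.$$

Choose $y_0\ge4$ with $4y_0^{1-\beta}\le\tau/4$, and let $a=\min\{1,N/(2n)\}$. With probability $a$ the observation is *active* and equals $(X,Y)=a^{-1/\beta}(Z/y_0,1)$. Otherwise it is zero. Condition (C.2) holds. By Jensen's inequality, zeroing the coordinates of $\theta$ outside $S$ does not increase the risk. Moreover,
$$R(\theta)=\frac{a^{1-1/\beta}}{y_0}\big\{\tau y_0-\tau\theta^\top\theta_S+\mathbb E(Z^\top\theta-y_0)_+\big\},$$
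and the last expectation lies in $[0,\tau/4]$. Therefore $\mathcal E(\theta)\ge\tau y_0^{-1}a^{1-1/\beta}(3/4-\theta^\top\theta_S)$. It suffices to prove, for uniformly random $S$, that
$$\mathbb P(\hat\theta^\top\theta_S>1/2)=o(1).\tag2$$

**Step 2: a communication protocol.** With probability $1-o(1)$, at most $N$ observations are active. Fix their positions and the algorithm's coins. Generate $N$ active rows and divide them among $r$ players. From now on $T,\xi,\zeta$ denote the full arrays.

Player $b$ holds $\xi_b\in\{\pm1\}^{d\times p}$, with columns $\xi_{bj}$, and everyone sees $\zeta$. The players simulate the algorithm by announcing its state after each block. This takes $Kr\le s^2$ rounds and $L=KrB$ bits, where $p\le L\le u^4sp/\Delta$.

Let $v_b\in\mathbb R^d$ have entries $\lambda(1/u-T_i)$ for the rows of block $b$, so that $\|v_b\|_2^2\le1/u$. Given $T$, a column $\xi_{bj}$ with $j\in S$ has density $e^{g_b}$ relative to the uniform law, where
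$$\big|g_b(x)-v_b^\top x+\|v_b\|_2^2/2\big|\le d\lambda^3\le s^{-1/2}.$$
Under both laws, Hoeffding's inequality gives $\mathbb P(|g_b|>1)\le2e^{-u/8}$. Clip $g_b$ to $[-1,1]$ and renormalize to obtain a density $f_b$. This changes the joint law by at most $Csre^{-u/8}=o(1)$ in total variation, so we work with $f_b$. It satisfies
$$1/3\le f_b\le3,\qquad|f_b(x)-f_b(x')|\le3|v_b^\top(x-x')|+6s^{-1/2}.\tag3$$

Let $W_j$ be the likelihood ratio, given $T$, of column $j$ of $\zeta$ for $j\in S$ against $j\notin S$. Let $n_j$ count the rows with $T_i=\zeta_{ij}=1$. Then $2^{-N}\le W_j\le u^{3n_j}$. For $j\in S$, the variable $n_j$ is binomial with mean at most $2N\lambda/(uH)\le u^{-\gamma/2}$. Hence
$$\mathbb P(W_j>\Gamma)\le u^{-80},\qquad\mathbb E(1+n_j)^2\le C.\tag4$$

For any $S$ with $|S|\le s$, let $P_S$ be the resulting law, and put $Q=P_\emptyset$. Thus
$$\frac{dP_S}{dQ}=\prod_{j\in S}W_j\prod_bf_b(\xi_{bj}).$$
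All mutual densities are at most $e^{s^3}$. Call an event *negligible* if its probability is at most $e^{-s^4}$ under some $P_S$. Its probability is then at most $e^{-s^3}$ under all of them.

**Step 3: stopping the protocol.** We stop the players before their messages become aligned with $T$. Given $\zeta$, the inputs producing a message prefix $\pi$ form a rectangle $\prod_bA_b(\pi)$.

Before sending a message, player $b$ computes the set $A_b$ that would result. The player draws a *shadow* $\xi_b'$ given $\xi_b$ from a fixed coupling of $U(\cdot|A_b)$ with $U$. This is the coupling of Lemma 5 if $U(A_b)\ge e^{-2L}$, and the independent coupling otherwise. The message is sent only if
$$\#\{j:|f_b(\xi_{bj})-f_b(\xi'_{bj})|>\varepsilon/2\}\le3\eta p.\tag5$$
Otherwise the protocol *aborts* and outputs zero. Only this check uses $T$.

Let $\mathcal H=(T,\zeta,h)$, where $h$ is the stopped transcript. Each decision uses one player's input and private coins. Thus, under every $P_S$, the blocks are independent given $\mathcal H$, and likewise after each round. Define
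$$m^S_{bj}=\mathbb E_S[f_b(\xi_{bj})|\mathcal H],\qquad\Phi_j^S=W_j\prod_bm_{bj}^S.$$
For $j\notin S$, $\Phi_j^S$ is the likelihood ratio of $\mathcal H$ under $P_{S\cup\{j\}}$ against $P_S$. Call $j$ *heavy for $S$* if $|m^S_{bj}-1|>\varepsilon$ for some $b$.

**Step 4: conclusion.** Let $\bar P$ be the joint law when $S=\{J_1,\dots,J_s\}$ for a uniformly random tuple $J$ of distinct indices. Lemmas 6 and 9 below and data processing give
$$\bar P(\text{abort})\le\frac{\mathrm{KL}(\bar P_{\mathcal H}\|Q_{\mathcal H})+\log2}{\log(1/Q(\text{abort}))}\le\frac Cu .$$
So it suffices to prove (2) for the stopped output. At most $16s$ of its coordinates exceed $1/(4\sqrt s)$ in magnitude. Let $V$ be the number of these in $S$. Lemma 8 gives $\mathbb EV/s\le Cu^{-80}+C\Gamma s/p=o(1)$. Since $\hat\theta^\top\theta_S\le1/4+\sqrt{V/s}$, (2) follows. ∎

**Lemma 6 (aborting is rare under $Q$).** $Q(\text{abort})\le\exp(-su^{-35}/4000)$.

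*Proof.* Run the protocol without stopping, drawing all shadows. Under $Q$, this whole run is independent of $T$, and each shadow is uniform. Fix a round with speaker $b$, and put $y_j=\xi_{bj}-\xi'_{bj}$. Except with probability $e^{-s}$, the following hold.

(i) The matrix $\Sigma=p^{-1}\sum_jy_jy_j^\top$ has trace at most $8\sqrt{dL/p}\le8s\sqrt{u/\Delta}$. Indeed, there are at most $2^L$ prefixes, so $U(A_b)<e^{-2L}$ has probability at most $e^{-L}$. Otherwise Lemma 5 applies.

(ii) For every unit vector $e$, at most $\eta p$ columns $x$ of $\xi_b$ satisfy $|e^\top x|>\sqrt u$, and likewise for $\xi_b'$. To see this, take a $d^{-1/2}$-net of the sphere, of size at most $(3\sqrt d)^d$. At each net point, a column exceeds $\sqrt u-1$ with probability at most $\eta/2$. More than $\eta p$ columns do so with probability at most $e^{-\eta^2p/2}$.

Condition on such a run. Let $F$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues above $\eta\varepsilon^2/400$. By (i),
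$$\dim F\le3200\,s\,u^{32.5-117/\gamma}\le su^{-80}.$$
Write $v_b=v'+v''$ with $v'\in F$ and $v''\perp F$. By Markov's inequality, $|y_j^\top v''|\le\varepsilon/20$ outside $\eta p$ columns.

Put $z=\varepsilon/(40\sqrt u)$. If $\|v'\|_2\le z$, then (ii) gives $|y_j^\top v'|\le\varepsilon/20$ outside $2\eta p$ columns. In that case (3) implies (5).

The entries of $v_b$ are independent and centred, with range $\lambda$. A $1/2$-net of the unit sphere of $F$ and Hoeffding's inequality give
$$\mathbb P(\|v'\|_2>z)\le5^{\dim F}e^{-z^2/(2\lambda^2)}=5^{\dim F}e^{-su^{-35}/3200}.$$
Sum over the rounds. ∎

**Lemma 7 (few heavy columns).** For each $S$ and $b$, outside a negligible event determined by $\mathcal H$,
$$\sum_j\big(|m_{bj}^S-1|-\varepsilon/2\big)_+\le10\eta p.$$
Consequently, outside $r$ negligible events, at most $20r\eta p/\varepsilon$ columns are heavy for $S$.

*Proof.* Condition on $(T,\zeta)$. Let $\pi$ be the messages sent in $h$, and let $U(\pi)$ be the measure of their rectangle. Let $\xi_b'$ be the shadow of player $b$'s last sent message, or $\xi_b$ if there is none.

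In the unstopped run under $Q$, this shadow is uniform given the prefix $\pi$. Therefore
$$P_S(h,\ \xi_b'=x)\le3^{rs}\,U(\pi)\,2^{-dp}.$$
Distinct histories have distinct prefixes, and $\sum_\pi U(\pi)\le s^2+1$. So the histories with $P_S(h)<e^{-2s^4}U(\pi)$ form a negligible event.

For all other histories, the conditional law of $\xi_b'$ has relative entropy at most $3s^4$ from the uniform law. Superadditivity over columns and Pinsker's inequality give
$$\sum_j\big|\mathbb E_S[f_b(\xi'_{bj})|\mathcal H]-1\big|\le3\sqrt{3ps^4/2}\le\eta p.$$
By (5), $\sum_j(|f_b(\xi_{bj})-f_b(\xi'_{bj})|-\varepsilon/2)_+\le9\eta p$. Conditional Jensen's inequality finishes the proof. ∎

**Lemma 8 (planting one more column).** Let $|S|=s-1$. For any $F(\mathcal H,j)\in[0,1]$,
$$\operatorname*{avg}_{j\notin S}\mathbb E_{S\cup\{j\}}F\le Cu^{-80}+2\Gamma\operatorname*{avg}_{j\notin S}\mathbb E_SF .$$

*Proof.* Let $m_{bj}(k)$ be the conditional mean of $f_b(\xi_{bj})$ under $P_S$ after $k$ rounds. It is a martingale starting at one, and only the speaker's mean changes in a round. Let $\vartheta_j$ be the first round at which some $|m_{bj}(k)-1|$ exceeds $\varepsilon$.

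Apply Doob's inequality to $(|m_{bj}(k)-1|-\varepsilon/2)_+$. With Lemma 7, this gives
$$\operatorname*{avg}_{j\notin S}P_S(\vartheta_j<\infty)\le Cr\eta/\varepsilon\le Cu^{-80}/\Gamma.$$
If $W_j\le\Gamma$, the likelihood ratio at round $\vartheta_j$ is at most $3\Gamma(1+\varepsilon)^r\le4\Gamma$. With (4), the event $\{W_j>\Gamma\text{ or }\vartheta_j<\infty\}$ therefore has average $P_{S\cup\{j\}}$-probability at most $Cu^{-80}$. Outside it, $\Phi_j^S\le2\Gamma$. ∎

**Lemma 9 (the stopped history is close to null).** $\mathrm{KL}(\bar P_{\mathcal H}\|Q_{\mathcal H})\le Csu^{-36}$.

*Proof.* We first show that, for $|S|<s$ and outside $r+1$ negligible events,
$$\operatorname*{avg}_{j\notin S}\Phi_j^S\,1\{W_j\le\Gamma,\ j\text{ not heavy for }S\}\le1+4\delta.\tag6$$
Put $\Psi(x)=1+\sum_bx_b+\sum_{b<b'}x_bx_{b'}$ and $\tilde W_j=W_j1\{W_j\le\Gamma\}$. If all $|x_b|\le\varepsilon$, then $\prod_b(1+x_b)\le\Psi(x)+\delta$, because $(r\varepsilon)^3\le\delta$. If all $|x_b|\le2$, then $|\Psi(x)|\le5r^2$.

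Since $\Psi$ is multilinear and the blocks are conditionally independent, the left side of (6) is at most
$$\mathbb E_S[A|\mathcal H]+5\Gamma r^2\cdot(\text{fraction of heavy }j\notin S),$$
where
$$A=\operatorname*{avg}_{j\notin S}\tilde W_j\big\{\Psi\big((f_b(\xi_{bj})-1)_b\big)+\delta\big\}.$$
By Lemma 7, the second term is at most $Cu^{-72}\le\delta$. Given $T$, the summands of $A$ are independent, bounded by $6\Gamma r^2$, and have mean at most $1+\delta$. Hoeffding's inequality gives $P_S(A>1+2\delta)\le e^{-s^7}$. By Markov's inequality, the event $\mathbb E_S[A|\mathcal H]>1+3\delta$ is negligible. This proves (6).

Put $S_i=\{J_1,\dots,J_i\}$ and $\Phi_i=\Phi_{J_i}^{S_{i-1}}$. Let $\bar Q$ be the law under which $J$ is independent of $\mathcal H\sim Q$. On $(\mathcal H,J)$ we have $d\bar P/d\bar Q=\prod_i\Phi_i$.

Call $i$ *good* if $W_{J_i}\le\Gamma$, if $J_i$ is not heavy for $S_{i-1}$, and if (6) holds for $S_{i-1}$. Condition on all indices except $J_i$, and apply Lemma 8 to the indicator that $j$ is heavy for $S_{i-1}$. Together with Lemma 7, (4) and (6), this gives $\bar P(i\text{ is bad})\le Cu^{-80}$.

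Put $\Phi_i'=\Phi_i1\{i\text{ good}\}+\delta$. Integrating $J_s,\dots,J_1$ in turn gives $\mathbb E_{\bar Q}[\prod_i\Phi_i'\,|\,\mathcal H]\le e^{5\delta s}$. With $\mathcal L=d\bar P_{\mathcal H}/dQ_{\mathcal H}$, it follows that
$$\mathbb E_{\bar P}\Big[\mathcal L\prod_i\Phi_i'/\Phi_i\Big]\le e^{5\delta s}.$$
Jensen's inequality now yields
$$\mathbb E_{\bar P}\log\mathcal L\le5\delta s+\sum_i\mathbb E_{\bar P}\big[1\{i\text{ bad}\}\log(\Phi_i/\delta)\big].$$
Finally, $\log(\Phi_i/\delta)\le Cr(1+n_{J_i})$. By Cauchy–Schwarz and (4), each summand is at most $Cru^{-40}\le C\delta$. ∎

### A.3 The proof of Theorem 2

Since $\mathcal E\le2$ on $\Theta$, assume $n\ge sD$. Put $\epsilon=t^{1-\beta}$, the target rate. We use the identities
$$\kappa\sqrt s=n\epsilon,\qquad nt^{2-\beta}=\kappa^2/D.$$
Write $w_i=w_i(X_i)$. The gate has at most $C\Lambda$ forms, each of trace at most one and determined by the past. Lemma 4 gives $\mathbb P(w_i=0\mid\text{past})\le C\Lambda t^{-\beta}$.

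**Step 1: what the gate controls.** We claim that every $z\in\mathcal Z_s$, with $s'=\|z\|_0\ge1$, satisfies
$$\sum_i\mathbb E\,w_i\Big(|z^\top[X_i]|-C\Lambda\kappa\big(1+\tfrac{s'}{MD}\big)\Big)_+\le C\Lambda^3\kappa s'.\tag7$$

*Coordinate rule.* Compare one weight with the total weight, using $e^x\le1+2x$ on $[0,1]$. With Lemma 4,
$$\sum_i\mathbb Ew_ig(X_{ij})\le1+\log p+4nDt^{2-\beta}/\kappa^2=\log p+5.$$
Since $|[x]|\le\kappa/D+\kappa g(x)$ for real $x$, (7) follows.

*Sketch rule.* Each sampled entry is bounded by $\kappa$ and has variance at most $\kappa^2/k_*$. For $z\in\mathcal Z_k$ with $k\le k_*$, the omitted small entries and the rounding contribute at most $2\kappa$. Bernstein's inequality gives
$$\mathbb P\big(|z^\top(\hat x-[x])|>\kappa'\big)\le1/(2n).$$
Outside this event, $|z^\top\hat x|\ge2\kappa'$ forces $q_z(x)\ge\kappa^2$: either some coordinate in the support of $z$ is clipped, or $|z^\top x|\ge\kappa$. Comparing one weight with the total weight gives
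$$\mathbb EN_n(z)\log2\le k\log(2p+1)+4knt^{2-\beta}/\kappa^2+1\le Ck\Lambda.$$
Call $z$ *large* at $x$ if $|z^\top[x]|\ge3\kappa'$. An accepted observation at which $z$ is large is counted with probability at least $1/2$. So the expected number of such observations is at most $Ck\Lambda$.

Now take $z\in\mathcal Z_s$. Split its support into at most $1+s'/k_*$ pieces of size at most $k_*$, and split each piece dyadically down to singletons. Singletons are never large. Descending through the large nodes gives
$$|z^\top[x]|\le3\kappa'\big(1+s'/k_*+\#\{\text{nodes large at }x\}\big).$$
Only dyadic sizes $k<2s'$ are needed, and there are at most $\lceil s'/k\rceil$ nodes of each size. Summing their counts proves (7).

**Step 2: bias.** Let $e_i=X_i-w_i[X_i]$. For a predictable $v\in\Theta$, Hölder's inequality gives $\mathbb E(1-w_i)|v^\top X_i|\le C\Lambda\epsilon$. Also $|x-[x]|\le x^2/\kappa$ and $|\theta_{ij}|\le\sqrt s\,\bar\mu_{ij}$. Lemma 4 therefore gives
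$$\mathbb E|\theta_i^\top e_i|\le C\Lambda\epsilon+2\sqrt s\,t^{2-\beta}/\kappa\le C\Lambda\epsilon .$$

Next take $v=z/\sqrt{s'}$ and $q(x)=\sum_jv_j^2x_j^2$. For $\beta=2$, the bound $|v^\top(x-[x])|\le\sqrt{s'}q(x)/\kappa$ has expectation at most $\epsilon$. For $\beta<2$, define $y\ge t$ by $y^{2-\beta}=t^{2-\beta}D\sqrt{s/s'}$. On $\{q\le y^2\}$, the same bound contributes at most $2\epsilon$.

The complementary event has probability at most
$$2t^{-\beta}\big(D\sqrt{s/s'}\big)^{-1/\gamma}\le2t^{-\beta}(M/s)\sqrt{s'/s}.$$
On it, $|v^\top X_i|$ contributes at most $2\epsilon$ by Hölder's inequality. By (7), the average contribution of $w_i|v^\top[X_i]|$ is at most
$$C\Lambda\epsilon\,\frac{MD}{s}\Big(1+\frac{s'}{MD}\Big)+\frac{C\Lambda^3\kappa\sqrt{s'}}{n}\le C\Lambda^3\epsilon.$$
Thus $n^{-1}\sum_i\mathbb E|z^\top e_i|\le C\Lambda^3\epsilon\|z\|_2$.

Every $\theta\in\Theta^s$ equals $\int_0^1z^{(x)}dx$, where $z^{(x)}_j=\operatorname{sign}(\theta_j)1\{|\theta_j|>x\}$ and $\|z^{(x)}\|_2\le\min(\sqrt s,1/x)$. Hence $n^{-1}\sum_i\mathbb E|\theta^\top e_i|\le C\Lambda^4\epsilon$.

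**Step 3: regret.** Let $c_i=(\pm G_{ij}/\kappa)_{j,\pm}$, whose entries lie in $[-1,1]$. At any feasible $\mu$, the objective defining $\mu_i$ exceeds its minimum by at least $\mathrm{KL}(\mu\|\mu_i)$. Adding $\langle c_i,\mu\rangle$ therefore raises the minimum by at least
$$-\log\langle\mu_i,e^{-c_i}\rangle\ge\langle\mu_i,c_i\rangle-\langle\mu_i,c_i^2\rangle.$$
Each $\theta\in\Theta^s$ has the form $\theta(\mu)$, so summing gives
$$\sum_iG_i^\top(\theta_i-\theta)\le\kappa\sqrt s\Big(\log(2p)+\sum_{i,j}\bar\mu_{ij}G_{ij}^2/\kappa^2\Big).\tag8$$
By Lemma 4, the right side has expectation at most $C\Lambda n\epsilon$. Rounding costs at most $2\epsilon$ per step. Convexity and Step 2 give $\mathbb ER(\theta_I)-R(\theta)\le C\Lambda^4\epsilon$.

**Step 4: memory.** The running sums use $Cp\Lambda$ bits. The number $\nu_i\le p$ of entries stored at step $i$ has conditional mean at most $2pk_*t^{2-\beta}/\kappa^2\le2pM/n$. Thus $\mathbb E\exp(\sum_i\nu_i/p)\le e^{4M}$, and overflow has probability at most $1/n$. It adds at most $2/n\le2\epsilon$ to the risk. Each entry takes $C\Lambda$ bits, and the weights $\pi_i^k$ are functions of the stored entries. ∎

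### A.4 The proof of Theorem 3

**Part (a).** Put $m=\lfloor s^\gamma/4\rfloor\ge2$ and $k=\lfloor s/(m+1)\rfloor$, so that $km\ge s/4$. Let $\nu$ give mass $1/s$ to $-1$, mass $1/(sm^2)$ to $m$, and the rest to zero. Let $Q=\nu^{\otimes p}$.

Define $V\sim P_S$ as follows. Outside $S$, its coordinates are independent with law $\nu$. Independently, with probability $1/(km)$, $V_S$ is a uniformly random arrangement of $k$ entries equal to $m$, $km$ entries equal to $-1$, and zeros. Otherwise $V_S=0$. Each coordinate in $S$ equals $-1$ with probability $1/s$ and $m$ with probability $1/(sm)$.

Put $y_1=1-1/m$ and $Z_j=\sqrt s\,(V_j+y_1/s)$. Then $Z^\top\theta_S=y_1$ and $\mathbb EZ=y_1\theta_S$. For $v\in\Theta$, split $v^\top Z$ into three parts:

- The part outside $S$ is centred, with variance at most $2$.
- The constant part on $S$ has magnitude at most $1$.
- The part $\sqrt s\,v_S^\top V_S$ vanishes unless $V_S\ne0$, which has probability at most $4/s$. Given that event, $V_S$ is exchangeable, sums to zero and has $\mathbb EV_j^2\le m$. So this part has conditional second moment at most $2sm\le s^{2/\beta}$.

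Hence $\|v^\top Z\|_{L_\beta}\le7$. Let $(X,Y)=a^{-1/\beta}(Z,y_1)/7$ with probability $a=\min\{1,sm/(128n)\}$, and zero otherwise. Then (C.2) holds and $Y=X^\top\theta_S$. Jensen's inequality gives
$$\mathcal E(\theta)\ge\tau a^{1-1/\beta}(1-\theta^\top\theta_S)/14.\tag9$$

Fix a query $f$. Let $x_S$ and $x_0$ be its means when $V\sim P_S$ and $V\sim Q$. Write $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Let $\mathcal I$ be the interval of those $x$ with $\mathsf h^2(\mathrm{Ber}(x),\mathrm{Ber}(x_0))\le1/(16n)$. For $x\in\mathcal I$,
$$|x-x_0|\le\tfrac12\sqrt{\min(x,1-x)/n}+1/(16n).$$
So $x_0$ is a valid answer whenever $x_S\in\mathcal I$.

Put $\sigma=(sm)^{-3}$, so that $s/(\sigma p)\le s^7/(64p)<1$. Suppose that the family $\mathcal F$ of sets with $x_S$ above $\mathcal I$ has density greater than $(s/(\sigma p))^2$. Draw $S$ uniformly from $\mathcal F$, and choose a maximal set $A$ with $\mathbb P(A\subset S)\ge\sigma^{|A|}$. The density of $\mathcal F$ is at most $(s/(\sigma p))^{|A|}$, so $|A|\le1$. By maximality,
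$$\mathbb P(J\subset S\mid A\subset S)\le\sigma^{|J|}\quad\text{whenever }J\cap A=\emptyset.$$

Let $\bar P$ be the mixture of $P_S$ given $A\subset S$. Let $Q_A$ be the product law with the planted marginal on $A$ and $\nu$ elsewhere. Every atom of $\nu$ has mass at least $1/(sm^2)$. So the inner product of $dP_S/dQ_A$ and $dP_{S'}/dQ_A$ is at most $(sm^2)^{|(S\cap S')\setminus A|}$. Averaging over independent $S,S'$ gives
$$\chi^2(\bar P\|Q_A)\le(1+\sigma sm^2)^s-1\le2/(sm).$$
Also $\mathsf h^2(Q_A,Q)\le2/(sm)$, so $\mathsf h^2(\bar P,Q)\le8/(sm)$. For the corresponding laws of $(X,Y)$, the bound is $8a/(sm)\le1/(16n)$. The average of the $x_S$ therefore lies in $\mathcal I$, a contradiction. The same argument applies below $\mathcal I$.

Thus $x_0$ is invalid for at most a fraction $s^{14}/(2000p^2)$ of the sets $S$. Take $S$ uniform, and answer $x_0$ whenever it is valid. With probability at least $1-1/2000$, the output agrees with the one obtained from these null answers. That output is independent of $S$, so it satisfies $\mathbb E|\hat\theta^\top\theta_S|\le\sqrt{s/p}$. Now apply (9).

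**Part (b).** Run the coordinate rule, replacing sample quantities by oracle estimates of their means. Write $\bar g_{ij}=\mathbb E\,w_i(X)g(X_j)$. By Lemma 4, both $\langle\pi_i,\bar g_i\rangle$ and $\langle\bar\mu_i,\bar g_i\rangle$ are at most $2/n$.

One query, with its answer clipped to $[0,1]$, estimates $\bar g_{ij}$ within $\bar g_{ij}/2+2/n$. The weight comparison in Step 1 of Section A.3 then gives $\sum_i\bar g_{ij}\le C\Lambda$. Hence (7) and the bias bounds remain valid.

For the gradient coordinate $\varphi=w_i(X)\ell'(Y,X^\top\theta_i)[X_j]$, we have $\mathbb E\varphi^2\le\kappa^2\bar g_{ij}$. Discard its values below $\kappa/n$ in magnitude. Split the rest by sign and dyadic magnitude, and query each rescaled piece. By Cauchy–Schwarz, these $C\Lambda$ queries estimate $\mathbb E\varphi$ within
$$C\kappa\big(\sqrt{\Lambda\bar g_{ij}/n}+1/n\big)\le C\kappa(\bar g_{ij}+\Lambda/n).$$
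After clipping to $[-\kappa,\kappa]$, the estimate also satisfies $G_{ij}^2\le C\kappa^2(\bar g_{ij}+\Lambda/n)$. So the right side of (8) is at most $C\Lambda n\epsilon$. The estimation errors add at most
$$C\kappa\sum_{i,j}(|\theta_{ij}|+|\theta_j|)(\bar g_{ij}+\Lambda/n)\le C\Lambda n\epsilon.$$
By convexity, the average iterate has excess risk at most $C\Lambda^4\epsilon$, where $\epsilon=(s^{2/\beta}/n)^{(\beta-1)/\beta}$. ∎
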